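# Utility functions for multiobjective programs with a regular preference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellaassali and Jourani obtained Lagrange multipliers for multiobjective programs whose criteria space is a Banach space $Z$ with a regular preference. We ask whether a regular preference that comes from a closed preorder can always be described by continuous utility functions. This is so if and only if $Z$ is finite dimensional. Indeed, every infinite dimensional Banach space carries a closed partial order which is regular at each point and whose continuous isotone functions are all constant. More generally, let $K$ be a closed convex cone. All closed $K$-monotone preorders have continuous utility functions if and only if the polar cone $K^0$ is locally compact in norm and each element of $Z^{**}$ agrees on $K^0$ with an element of $Z$. When $Z$ is separable and a regular closed preorder is represented by continuous functions, its utility functions can be chosen to have the same cone of multipliers as the preorder at every point.

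**Key words.** Preference, utility function, multi-utility representation, Lagrange multipliers, approximate subdifferential, locally compact cone.

## 1 Introduction

This paper is about the preferences used in multiobjective programs of the form

$$(P)\qquad \min f(x)\quad\text{subject to}\quad x\in C,\ g(x)\in D .$$

Here $f:X\to Z$ and $g:X\to Y$ act between Banach spaces, and $C$ and $D$ are closed. A feasible point $\bar x$ solves $(P)$ for a preference $\prec$ on $Z$ if no feasible $x$ satisfies $f(x)\prec f(\bar x)$.

Multiplier rules for abstract preferences were given by Zhu [20], by Mordukhovich, Treiman and Zhu [16] and by Bellaassali and Jourani [2]; see [1] and [5] for later developments. In [2] the space $Z$ is an arbitrary Banach space and the preference is *regular*. The main requirement is that the normals to its level sets lie in a weak-star locally compact cone. The multiplier of $f$ is found in a cone $\tilde N$, and [2, Proposition 3.2] expresses this cone through subdifferentials when the preference is determined by a suitable utility function.

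The motivation given in [2] for going beyond utility functions is that Debreu's theorem needs closedness assumptions. This suggests the following question. *If a regular preference is closed, can it be described by continuous utility functions, and can these be chosen so as to give the same multipliers?* Since preferences such as that of Pareto are incomplete, we understand utility functions in the sense of Richter [19] and Peleg [18], and we allow families of them.

For complete closed preorders, a continuous utility function exists on every separable Banach space (Debreu [6]) and may fail to exist on nonseparable ones [8]. For incomplete preorders, the general existence theorems rely on compactness. Nachbin [17] treated compact spaces, Levin [14] and Evren and Ok [9] locally compact $\sigma$-compact spaces, and Minguzzi [15] $k_\omega$-spaces. None of these classes contains an infinite dimensional Banach space with its norm topology. Bosi and Herden [4] studied conversely the spaces on which *all* closed preorders are represented by continuous functions, and their results show that compactness cannot simply be dropped. They do not address regular or monotone preferences. Since conditions like regularity replace finite dimensionality in much of nonsmooth analysis, one might expect them to do so here.

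We show that they do not, and we find the exact condition for monotone preferences. For a closed convex cone $K$ in any Banach space, exactly one of the following holds (Theorems 3.1 and 4.1).

- Every closed $K$-monotone preorder is represented by a sequence of continuous utility functions.
- Some closed $K$-monotone preorder is regular at every point and has no nonconstant continuous isotone function.

In a reflexive space, the first case occurs precisely when $K^0$ is locally compact *in norm*, whereas weak-star local compactness suffices for multipliers. With the pointwise order, $W^{1,2}(0,1)$ falls under the first case, while $C^1[0,1]$, $C[0,1]$, $\ell^\infty$ and $L^p(0,1)$ fall under the second. The positive half is a reduction to a known extension theorem. The main work lies in the negative half.

The second part of the question has a positive answer when $Z$ is separable and a representation by continuous functions exists. The utility functions can then be chosen regular, with approximate subdifferential equal to $\tilde N$ everywhere (Theorem 5.1).

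Section 2 collects definitions and known results. Section 3 constructs regular preferences without utility functions. Section 4 contains the existence theorem and examples. Section 5 deals with multipliers, and Section 6 with the finite dimensional case.

## 2 Preferences, approximate subdifferentials and preliminaries

Throughout, $Z$ is a real Banach space, and $B$ and $B^*$ are the closed unit balls of $Z$ and $Z^*$. The polar of a cone $K$ is $K^0=\{z^*:\langle z^*,z\rangle\le0\ \forall z\in K\}$. The letter $L$ denotes a finite dimensional subspace of $Z$. We write $\partial$ and $\partial^\infty$ for Ioffe's approximate and singular approximate subdifferentials. For a closed set $S$ we put $N(S,z)=\bigcup_{\lambda>0}\lambda\partial d(z,S)$ if $z\in S$, and $N(S,z)=\emptyset$ otherwise.

Call $z^*$ an *$(L,\varepsilon)$-subgradient* of $\varphi$ at $x$ if

$$\varphi(x+h)\ge\varphi(x)+\langle z^*,h\rangle-\varepsilon\|h\|\quad\text{for all }h\in L\text{ near }0 .$$

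When $\varphi$ is the indicator function of $S$ and $x\in S$, we speak of an *$(L,\varepsilon)$-normal* to $S$ at $x$. We use the following facts; see [10], [11] and [2, Section 2].

$(A_1)$ Let $\varphi$ be continuous. Then $z^*\in\partial\varphi(z)$ if and only if, for all $L$ and $\varepsilon>0$, $z^*$ is an $(L,\varepsilon)$-subgradient of $\varphi$ at some point of $z+\varepsilon B$. Each $z^*\in\partial^\infty\varphi(z)$ has this property with $\varphi$ replaced by a positive multiple depending on $(L,\varepsilon)$. A cone contained in $\partial\varphi(z)$ is contained in $\partial^\infty\varphi(z)$.

$(A_2)$ If $z^*\in N(S,z)$ then, for all $L$ and $\varepsilon>0$, $z^*$ is an $(L,\varepsilon)$-normal to $S$ at some point of $S\cap(z+\varepsilon B)$.

$(A_3)$ If a convex Lipschitz function $\psi$ has a local minimum on a closed set $S$ at $z$, then $0\in\partial\psi(z)+N(S,z)$, where $\partial\psi$ is the convex subdifferential.

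A set $S$ is *compactly epi-Lipschitzian* (CEL) at $z\in S$ if, for some $\gamma>0$ and some compact set $H$, one has $S\cap(z+\gamma B)+t\gamma B\subset S-tH$ whenever $0<t<\gamma$.

A *preorder* $\preceq$ on $Z$ is a reflexive and transitive relation. It is *closed* if its graph is closed, and *$K$-monotone* if $w-z\in K$ implies $w\preceq z$. We write $w\sim z$ if $w\preceq z\preceq w$. The associated preference is defined by $w\prec z$ if $w\preceq z$ and $z\not\preceq w$. We put

$$\mathcal L(z)=\{w:w\prec z\},\qquad {\downarrow}z=\{w:w\preceq z\}.$$

A set $S$ is *decreasing* if $w\preceq z\in S$ implies $w\in S$; *increasing* sets are defined dually.

**Definition 2.1** *A function $u$ is isotone if $w\preceq z$ implies $u(w)\le u(z)$. A real isotone function is a utility function if $w\prec z$ implies $u(w)<u(z)$. A family $(u_i)$ represents $\preceq$ if $w\preceq z$ is equivalent to $u_i(w)\le u_i(z)$ for all $i$.*

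The next definition is that of [2], imposed at every point.

**Definition 2.2** *A closed preorder is regular if, for each $z\in Z$,*

$(D_1)$ *$z\in cl\,\mathcal L(z)$;*

$(D_2)$ *$v\prec z$ and $w\in cl\,\mathcal L(v)$ imply $w\prec z$;*

$(D_3)$ *some weak-star locally compact cone contains $N(cl\,\mathcal L(z'),z'')$ for all $z',z''$ near $z$.*

For a closed preorder, $(D_2)$ is automatic because $cl\,\mathcal L(v)\subset{\downarrow}v$. If $(D_1)$ holds everywhere, then $cl\,\mathcal L(z)={\downarrow}z$, because $w\preceq z$ gives $w\in cl\,\mathcal L(w)\subset cl\,\mathcal L(z)$.

A weak-star locally compact cone containing $0$ meets some weak-star neighborhood of $0$ in a bounded set. By homogeneity, its elements satisfy

$$\|z^*\|\le\max_{h\in H}|\langle z^*,h\rangle| \tag{1}$$

for a finite set $H\subset Z$. Conversely, (1) defines a weak-star locally compact cone.

The cone of multipliers in [2, Theorem 3.2] is

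$$\tilde N(z)=w^*\text{-}\limsup_{z',z''\to z}N(cl\,\mathcal L(z'),z''),$$

where limits are taken along nets.

We shall also need Nachbin's extension theorem [17] in the following form, which requires neither antisymmetry nor the Hausdorff property.

**Theorem 2.1** [15, Theorems 2.4 and 3.4]. *Let $E$ be a compact space with a closed preorder, and let $S\subset E$ be compact. Every continuous isotone function $S\to[0,1]$ extends to a continuous isotone function $E\to[0,1]$.*

## 3 Regular preferences without utility functions

Let $K\subset Z$ be a closed convex cone and put $T=K^0\cap B^*$. Since $d(z,K)=\max_{z^*\in T}\langle z^*,z\rangle$, the formula

$$|z|_K=\max\{d(z,K),d(-z,K)\}=\max_{z^*\in T}|\langle z^*,z\rangle|$$

defines a seminorm whose kernel is $K\cap(-K)$.

**Definition 3.1** *The cone $K$ has the Bolzano–Weierstrass property $(BW)$ if every norm bounded sequence has a subsequence which converges for $|\cdot|_K$ to a point of $Z$.*

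The main result of this section is the following.

**Theorem 3.1** *Suppose that $K$ does not have $(BW)$. Then there is a closed $K$-monotone preorder on $Z$ such that*

*(i) $w\sim z$ if and only if $w-z\in K\cap(-K)$;*

*(ii) it is regular, and one convex cone serves in $(D_3)$ at all points;*

*(iii) every continuous isotone function on $Z$ is constant;*

*(iv) there is no continuous utility function on any neighborhood of $0$.*

We assume for the rest of the section that $K$ does not have $(BW)$. We first enlarge the cone and choose a suitable sequence without a limit.

**Proposition 3.1** *There are a closed convex cone $Q\supset-K$ with $Q\cap(-Q)=K\cap(-K)$, a vector $e$ and linearly independent $\xi,\tau\in Z^*$ such that*

$$e+B\subset Q,\qquad \xi(e)=0,\qquad\tau(e)=1,\qquad|\xi(z)|\le\tau(z)\quad\forall z\in Q. \tag{2}$$

*Write $w\le z$ for $z-w\in Q$. There is a bounded sequence $(v_k)_{k\ge1}$ with $\tau(v_k)=0$ and $\xi(v_k)=1+2^{-k}$ for which the following sets are disjoint:*

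$$U=\{z:\ \forall\varepsilon>0,\ v_k\le z+\varepsilon e\text{ for infinitely many }k\},$$

$$V=\{z:\ \forall\varepsilon>0,\ z\le v_k+\varepsilon e\text{ for infinitely many }k\}.$$

**Proof.** If $K^0$ were contained in a line, $(BW)$ would hold. So we can choose linearly independent $t^*\in K^0$ and $s^*\in T$ with $\|t^*\|=2$. Set

$$Q=\{z:\langle t^*+z^*,z\rangle\ge0\ \ \forall z^*\in T\}.$$

Then $Q\supset-K$. As $0\in T$, the subspace $Q\cap(-Q)$ is the annihilator of $K^0$, which is $K\cap(-K)$.

Any $e$ with $\langle t^*,e\rangle>\|e\|$ is interior to $Q$. Take such a vector and rescale it so that $e+B\subset Q$. The functionals $t^*$ and $t^*+s^*$ are nonnegative on $Q$. Let $\phi_1$ and $\phi_2$ be their positive multiples taking the value $1$ at $e$. Then $\xi=(\phi_1-\phi_2)/2$ and $\tau=(\phi_1+\phi_2)/2$ satisfy (2). Note that

$$-\|z\|e\le z\le\|z\|e\qquad\forall z\in Z. \tag{3}$$

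Consider the seminorm $|z|_e=\inf\{\varepsilon>0:-\varepsilon e\le z\le\varepsilon e\}$. For $z^*\in T$ we have $|\langle t^*+z^*,z\rangle|\le3\|e\|\,|z|_e$, and hence $|z|_K\le6\|e\|\,|z|_e$. Thus some bounded sequence $(y_k)$ has no subsequence converging for $|\cdot|_e$. After extraction, either it is Cauchy for $|\cdot|_e$, or there is $\delta>0$ with $|y_k-y_l|_e>2\delta$ for $k\ne l$. In the second case, for each $k<l$ one of the inequalities

$$y_k\le y_l+2\delta e,\qquad y_l\le y_k+2\delta e$$

fails. By Ramsey's theorem we may assume that the same one fails for all $k<l$.

Form $U$ and $V$ with $(y_k)$, and suppose that $z\in U\cap V$. In the first case we get $|y_k-z|_e\to0$, which is excluded. In the second case $y_k\le z+\delta e\le y_l+2\delta e$ for all $k$ in one infinite set and all $l$ in another. Both $k<l$ and $k>l$ occur, which is excluded too. So $U\cap V=\emptyset$.

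Disjointness is preserved by passing to a subsequence and, in view of (3), by adding a norm convergent sequence. Let $\pi=(\xi,\tau)$, and let $\sigma:\mathbb R^2\to Z$ be a linear right inverse of $\pi$. We may assume that $\pi(y_k)$ converges. It remains to put $v_k=y_k+\sigma\big((1+2^{-k},0)-\pi(y_k)\big)$. $\diamondsuit$

Fix $M\ge\|e\|$ with $\|v_k\|\le M$ for all $k$. By (2) and (3), the set $U$ is closed and

$$U+Q=U,\qquad U\subset-Me+Q,\qquad|\xi(z)-1|\le\tau(z)\quad\forall z\in U. \tag{4}$$

A *jump* of a preorder $\preceq$ is a pair $(w,z)$ with $w\preceq z$ and $w\not\le z$. Two jumps are *composable* if they have the form $(w,y)$ and $(y,z)$. We call a closed preorder *admissible* if

- it contains $\le$;
- $w\sim z$ only when $w-z\in Q\cap(-Q)$;
- there is $R>0$ such that every jump $(w,z)$ satisfies $w\le Re$ and $-Re\le z$.

Such an $R$ is called a *radius*. Every larger number is then a radius too.

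The next proposition is the heart of the construction. Continuity carries a lower bound for $u$ down a suitable branch of a tree, while the condition $U\cap V=\emptyset$ prevents closedness and transitivity from doing the same for the preorder. The tree is of the kind used in Hurewicz's theorem on spaces which are not $\sigma$-compact [13, Section 7].

**Proposition 3.2** *Let $R_0=3M$. There are an admissible preorder $\preceq_0$ of radius $R_0$ and a closed $\preceq_0$-decreasing set $A\subset R_0e-Q$ such that $0\notin A$ and*

$$u(0)\le\sup\{u(z):z\in A\cap R_0B\}$$

*for every continuous $\preceq_0$-isotone function $u$ on $R_0B$.*

**Proof.** *The tree.* Let $s$ range over the finite sequences of positive integers, and write $sk$ for $s$ followed by $k$. Define

$$\rho_\emptyset=1,\qquad b_\emptyset=0,\qquad\rho_{sk}=2^{-k-2}\rho_s,\qquad b_{sk}=b_s+\rho_sv_k .$$

For each $\eta>0$, only finitely many $s$ satisfy $\rho_s\ge\eta$. Along an infinite sequence $\alpha$, the points $b_s$ converge to a point $b_\alpha$, and

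$$\|b_\alpha-b_s\|\le2M\rho_s\quad\text{if $\alpha$ extends $s$.} \tag{5}$$

All the points $b_s$ and $b_\alpha$ lie in $2MB\cap\ker\tau$.

Put $\beta_s=\xi(b_s)$, $\omega_s=\beta_s+\rho_s$ and $J_s=[\beta_s,\beta_s+2\rho_s]$. Then

$$J_{sk}=\omega_s+\rho_s\left[2^{-k},\tfrac32\,2^{-k}\right].$$

For fixed $s$, these intervals are pairwise disjoint, lie in $J_s$ strictly to the right of $\omega_s$, and accumulate only at $\omega_s$. Hence $\xi(b_\alpha)\in J_s$ when $\alpha$ extends $s$, while the other numbers $\xi(b_\alpha)$ are bounded away from $J_s$. This has two consequences.

(a) The sets $\{\beta_s,\omega_s\}$ are pairwise disjoint.

(b) If $\xi(b_{\alpha_j})$ converges to a point of $\{\beta_s,\omega_s\}$, then this point is $\omega_s$, and for large $j$ the sequence $\alpha_j$ extends $sk_j$ with $k_j\to\infty$.

*The relation.* Consider the closed sets

$$G_s=(b_s+Q)\cup(b_s+\rho_sU),$$

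$$H_\emptyset=-Q,\qquad H_{sk}=(b_{sk}-Q)\cup(b_s-\rho_{sk}e-Q).$$

Declare $w\preceq_0z$ if $w\le z$ or if $(w,z)\in H_s\times G_s$ for some $s$. By (4),

$$H_s-Q=H_s,\qquad G_s+Q=G_s\subset b_s-M\rho_se+Q. \tag{6}$$

By (3) and (6), all jumps satisfy the bounds required for the radius $R_0$.

By (2) and (4), $\tau\ge0$ on $G_s$. Moreover, if $z\in G_s$ and $\tau(z)=0$, then

$$\text{either }\ b_s\le z\ \text{ and }\ \xi(z)=\beta_s,\qquad\text{or }\ z\in b_s+\rho_sU\ \text{ and }\ \xi(z)=\omega_s. \tag{7}$$

Similarly $\tau\le0$ on $H_{s'}$, and a point $z\in H_{s'}$ with $\tau(z)=0$ satisfies $z\le b_{s'}$ and $\xi(z)=\beta_{s'}$. Together with (a), this gives

$$z\in G_s\cap H_{s'}\ \Longrightarrow\ s=s'\ \text{ and }\ b_s\le z\le b_s. \tag{8}$$

Transitivity follows from (6) and (8). Suppose next that $(w,z)\in H_s\times G_s$ and $z\preceq_0w$. By (6) and (8), both $w$ and $z$ belong to $G_s\cap H_s$, so $w-z\in Q\cap(-Q)$. Thus $\preceq_0$ has the required indifference relation.

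*Closedness.* Let $(w_j,z_j)\in H_{s_j}\times G_{s_j}$ converge to $(w,z)$. If some $s$ occurs infinitely often, then $(w,z)\in H_s\times G_s$. Otherwise $\rho_{s_j}\to0$, and by (6)

$$b_{s_j}\le z+\varepsilon_je\quad\text{with }\varepsilon_j\to0. \tag{9}$$

If $w_j\le b_{s_j}$ for infinitely many $j$, then $w\le z$. So we may assume that $s_j=r_jk_j$ and $w_j\le b_{r_j}$ for all $j$. If $\rho_{r_j}\to0$, then $\|b_{r_j}-b_{s_j}\|\to0$ and again $w\le z$. If not, we may assume that $r_j=r$ is constant, so that $k_j\to\infty$. Then $w\le b_r$, and (9) gives $z\in b_r+\rho_rU$. Hence $(w,z)\in H_r\times G_r$. We have proved that $\preceq_0$ is admissible.

*The set $A$.* Put $A=cl\bigcup_\alpha(b_\alpha-Q)$. Then $A-Q=A\subset R_0e-Q$. We claim that $A$ meets no $G_s$.

Let $z\in A\cap G_s$. There are $\alpha_j$ and $\varepsilon_j\to0$ with $z\le b_{\alpha_j}+\varepsilon_je$. By (2),

$$|\xi(b_{\alpha_j})-\xi(z)|\le\varepsilon_j-\tau(z).$$

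As $\tau(z)\ge0$, we obtain $\tau(z)=0$ and $\xi(b_{\alpha_j})\to\xi(z)$. By (7) and (b), $z\in b_s+\rho_sU$, and $\alpha_j$ extends $sk_j$ with $k_j\to\infty$. Now (5) gives $\|b_{\alpha_j}-b_s-\rho_sv_{k_j}\|\to0$, whence $z\in b_s+\rho_sV$. This contradicts $U\cap V=\emptyset$ and proves the claim. It follows that $A$ is $\preceq_0$-decreasing. Since $0\in G_\emptyset$, it also follows that $0\notin A$.

*The inequality.* Let $u$ be continuous and isotone on $R_0B$, and let $\lambda<u(0)$. We have $b_s-\rho_{sk}e\preceq_0b_{sk}$, and $b_s-\rho_{sk}e\to b_s$ as $k\to\infty$. So if $u(b_s)>\lambda$, then $u(b_{sk})>\lambda$ for some $k$. By induction there is an infinite sequence $\alpha$ along which $u(b_s)>\lambda$. Then $u(b_\alpha)\ge\lambda$, and $b_\alpha\in A\cap R_0B$. $\diamondsuit$

We now use a distant copy of $\preceq_0$ to constrain the isotone functions on a given order interval without changing the preorder there.

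**Proposition 3.3** *Let $\preceq$ be admissible of radius $R$, and put $I=\{z:-Re\le z\le Re\}$. There is an admissible preorder $\preceq'$, of some radius $R'\ge R\|e\|$, which contains $\preceq$, coincides with it on $I$, and is such that $u(Re)=u(-Re)$ for every continuous $\preceq'$-isotone function $u$ on $R'B$.*

**Proof.** Put $a=-Re$ and $b=Re$. Choose $c$ with $\tau(c)=0$ and $\xi(c)>R+R_0$. By (2),

$$\text{no $z$ satisfies }a\le z\le c+R_0e,\qquad\text{no $z$ satisfies }c-R_0e\le z\le b. \tag{10}$$

Let $\preceq_c$ and $A_c$ be the translates of $\preceq_0$ and $A$ by $c$. By (10), a jump of $\preceq$ and a jump of $\preceq_c$ are not composable in either order. Hence the union $\preceq_1$ of these two preorders is admissible.

Put $E=\{z:c\preceq_cz\}$. Then $E\subset c-R_0e+Q$ and $A_c\subset c+R_0e-Q$. By (10), $A_c$ contains no point $\ge a$ and $E$ contains no point $\le b$. So no jump $(w,z)$ of $\preceq$ has $z\in A_c$ or $w\in E$. Therefore $A_c$ is decreasing and $E$ is increasing for $\preceq_1$. These two sets are disjoint, because $c\notin A_c$.

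We use the following observation twice. Suppose that $S$ is closed and decreasing for a closed preorder, that $S'$ is closed and increasing, and that $S\cap S'=\emptyset$. Then adding $S\times S'$ to the graph gives a closed preorder with the same indifference relation.

Since $a\notin A_c$, we may add $A_c\times\{z:a\preceq_1z\}$ to $\preceq_1$. Call the result $\preceq_2$. The set $E$ is still increasing, because it misses $A_c$. Since $b\notin E$, we may add $\{w:w\preceq_2b\}\times E$ to $\preceq_2$. Call the result $\preceq'$. In each added product, the first factor is bounded above and the second is bounded below, for $\le$, by multiples of $e$. So $\preceq_2$ and $\preceq'$ are admissible.

By (10), $I$ meets neither $A_c$ nor $E$, and $I\times I$ contains no jump of $\preceq_c$. Thus $\preceq'$ and $\preceq$ coincide on $I$. Finally, take a radius $R'\ge\max\{R\|e\|,\|c\|+R_0\}$. For $u$ as in the statement, Proposition 3.2 gives

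$$u(a)\le u(b)\le u(c)\le\sup\{u(z):z\in A_c\cap R'B\}\le u(a).\qquad\diamondsuit$$

**Proof of Theorem 3.1.** Apply Proposition 3.3 to $\le$ with $R=1$. This gives an admissible preorder of radius $R'$. Choose $p$ with $\xi(p)=1$ and $\tau(p)=0$, and transport this preorder by the maps

$$\Phi_n(z)=2^{-n}\Big(p+\frac{z}{4R'}\Big),\qquad n\ge1 .$$

A jump $(w,z)$ of the $n$th copy satisfies $w\le2^{-n}(p+e/4)$ and $2^{-n}(p-e/4)\le z$. If jumps of two copies $n\ne m$ were composable, (2) would give $|2^{-n}-2^{-m}|\le(2^{-n}+2^{-m})/4$, which is false. A limit $(w,z)$ of jumps with $n\to\infty$ satisfies $w\le0\le z$. Hence the union $\preceq^1$ of the copies is admissible. Let $R_1\ge1$ be a radius for it.

Repeated use of Proposition 3.3 gives an increasing sequence of admissible preorders $\preceq^n$, with radii $R_{n+1}\ge R_n+1$, such that $\preceq^{n+1}$ and $\preceq^n$ coincide on

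$$I_n=\{z:-R_ne\le z\le R_ne\}\supset nB .$$

Their union $\preceq$ is a $K$-monotone preorder satisfying (i). It coincides with $\preceq^n$ on $I_n$, and is therefore closed.

A continuous isotone function on $Z$ takes equal values at $R_ne$ and $-R_ne$. It is then constant on each $I_n$, which proves (iii). A continuous isotone function near $0$ takes equal values at $\Phi_n(-e)$ and $\Phi_n(e)$ for large $n$. Since $\Phi_n(-e)\prec\Phi_n(e)$ by (i), this proves (iv).

By (i) we also have $z-te\prec z$ for $t>0$, so $(D_1)$ holds. Each set ${\downarrow}z$ is stable under addition of $-Q$. By $(A_2)$, its normals are nonnegative on $Q$, and so by (2) they satisfy $\|z^*\|\le\langle z^*,e\rangle$. This inequality defines a convex weak-star locally compact cone, which proves (ii). $\diamondsuit$

## 4 Existence of utility functions

In this section we show that the failure of $(BW)$ is the only obstruction. No separability is assumed.

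**Theorem 4.1** *For a closed convex cone $K\subset Z$ the following are equivalent.*

*(i) $K$ has $(BW)$.*

*(ii) $K^0\cap B^*$ is norm compact, and each element of $Z^{**}$ agrees on $K^0$ with an element of $Z$.*

*(iii) Every closed $K$-monotone preorder is represented by a sequence of continuous utility functions.*

*(iv) Every closed $K$-monotone preorder has a continuous utility function.*

*(v) Every regular closed $K$-monotone preorder has a nonconstant continuous isotone function.*

**Proof.** Clearly (iii) implies (iv). By $(D_1)$, a utility function of a regular preorder is not constant, so (iv) implies (v). Theorem 3.1 shows that (v) implies (i).

(i)$\Rightarrow$(iii). Let $\preceq$ be closed and $K$-monotone. If $|z_n-z|_K\to0$, the definition of $|\cdot|_K$ provides $k_n,k_n'\in K$ such that $z_n+k_n$ and $z_n-k_n'$ converge to $z$ in norm. Moreover

$$z_n+k_n\preceq z_n\preceq z_n-k_n' .$$

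It follows that $\preceq$ is closed for $|\cdot|_K$, and that every norm continuous isotone function is continuous for $|\cdot|_K$.

Let $E_n$ be the $|\cdot|_K$-closure of $nB$. By $(BW)$, it is compact for this seminorm. Suppose that $z\not\preceq w$. Then $|z-w|_K>0$, and the function on $\{w,z\}$ given by $v(w)=0$, $v(z)=1$ is continuous and isotone. Choose $n$ with $w,z\in E_n$, and extend $v$ successively to $E_n,E_{n+1},\dots$ by Theorem 2.1. We obtain an isotone function $v:Z\to[0,1]$. It is norm continuous on each ball, hence on $Z$, and so it is continuous for $|\cdot|_K$.

The pseudometric space $(Z,|\cdot|_K)$ is $\sigma$-compact, hence second countable. The open sets $\{(w,z):v(w)<v(z)\}$ cover $\{(w,z):z\not\preceq w\}$, so countably many of them suffice. Let $v_1,v_2,\dots$ be the corresponding functions. Then $u=\sum2^{-n}v_n$ is a continuous utility function, and the utility functions $v_n+u/m$, with $n,m\ge1$, represent $\preceq$.

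(i)$\Leftrightarrow$(ii). Define $J:Z\to\ell^\infty(T)$ by $(Jz)(z^*)=\langle z^*,z\rangle$, so that $\|Jz\|=|z|_K$. Property $(BW)$ says that $J$ is compact and $cl\,J(B)\subset J(Z)$. If $J$ is compact, so is $J^*$ by Schauder's theorem. The closed set $T$ lies in the image of the unit ball under $J^*$, so it is norm compact.

Conversely, let $T$ be norm compact. Bounded weak-star convergent nets in $Z^{**}$ then converge uniformly on $T$. By the theorems of Alaoglu and Goldstine, $cl\,J(B)$ is compact and consists of the restrictions to $T$ of the elements of the unit ball of $Z^{**}$. The equivalence follows. $\diamondsuit$

**Corollary 4.1** *Let $Z$ be reflexive. All closed $K$-monotone preorders have continuous utility functions if and only if $K^0$ is locally compact in norm.*

We now examine two classes of cones.

**Example 4.1** *(Normal cones)* Suppose that $K^0-K^0=Z^*$. This holds for $K=\{0\}$, for the negative cone of a Banach lattice, and more generally for every normal cone. If $T$ is norm compact, then $Z^*$ is $\sigma$-compact and hence finite dimensional. So Theorem 3.1 applies whenever $\dim Z=\infty$.

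For instance, the Pareto order of $\ell^\infty$, $C[0,1]$ or $L^p(0,1)$ extends to a regular closed partial order whose continuous isotone functions are constant. In the first two spaces the cone has nonempty interior.

**Example 4.2** *(Spaces of continuous functions)* Let $Z$ be continuously embedded in $C[0,1]$ and contain the constants, and let $K$ be its cone of nonpositive functions. Since $z-(\max z^+)\mathbf 1\in K$, the distance $d(z,K)$ is comparable to $\max z^+$. Thus $|\cdot|_K$ is equivalent to the supremum norm.

Consequently $(BW)$ holds in $W^{1,p}(0,1)$ for $1<p\le\infty$, and in the Hölder spaces $C^{0,\alpha}[0,1]$. It fails in $C^1[0,1]$ and in $W^{1,1}(0,1)$, where bounded sequences can converge uniformly to $|t-1/2|$ and to the Cantor function, respectively.

## 5 Lagrange multipliers and utility functions

A utility function $u$ determines the complete preorder $\preceq_u$ given by $u(w)\le u(z)$. We denote its cone of multipliers by $\tilde N_u$. Our aim in this section is to choose $u$ so that $\tilde N_u=\tilde N$.

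Let $\Lambda(z)$ be the cone of all $z^*$ with the following property: for all $L$ and $\varepsilon>0$ there is $x\in z+\varepsilon B$ such that $z^*$ is an $(L,\varepsilon)$-normal to ${\downarrow}x$ at $x$. The equivalence in the next proposition is a version, uniform over the level sets, of Ioffe's dual characterization of CEL sets [12].

**Proposition 5.1** *Let $\preceq$ be a closed preorder satisfying $(D_1)$ everywhere. Then $(D_3)$ holds at $z$ if and only if there are a finite dimensional subspace $F$, a number $c>0$ and an open neighborhood $W$ of $z$ such that*

$$\forall x,y\in W\quad\exists x'\in y+F:\qquad x'\preceq x,\quad\|x'-x\|\le c\|y-x\|. \tag{11}$$

*In this case $\tilde N(z)=\Lambda(z)$. Moreover, if $L\supset F$ and $z^*$ is an $(L,\varepsilon)$-subgradient at $x\in W$ of an extended-real-valued isotone function $\varphi$, then for all $h\in Z$ near $0$*

$$\varphi(x+h)\ge\varphi(x)+\langle z^*,h\rangle-\varepsilon\|h\|-c(\|z^*\|+\varepsilon)\,d(h,L). \tag{12}$$

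**Proof.** Assume $(D_3)$, with $H$ as in (1). Put $F=\operatorname{span}H$ and $m=\max_{h\in H}\|h\|$, and fix $0<\delta<1/(1+m)$. For $x,y$ near $z$, apply Ekeland's principle [7] on ${\downarrow}x$ to $\psi=d(\cdot,y+F)$. It gives $x'\preceq x$ with $\delta\|x'-x\|\le\psi(x)\le\|y-x\|$, which minimizes $\psi+\delta\|\cdot-x'\|$ on ${\downarrow}x$.

If $\psi(x')>0$, then by $(A_3)$ some $z^*\in N({\downarrow}x,x')$ lies within $\delta$ of a functional of norm one vanishing on $F$. By (1), $1-\delta\le\|z^*\|\le m\delta$, which is impossible. So (11) holds with $c=1/\delta$.

Conversely, assume (11). Let $z^*\in N({\downarrow}z',z'')$ with $z''\in W$. Take $h\in B$ and put $L=F+\mathbb Rh$. By $(A_2)$ and transitivity, for each $\varepsilon>0$ the functional $z^*$ is an $(L,\varepsilon)$-normal to ${\downarrow}x$ at some $x\in W$. Apply (11) with $y=x+th$ and $t>0$ small. We get $v\in F$ with $\|h+v\|\le c$ and $\langle z^*,h+v\rangle\le c\varepsilon$. Hence $\|z^*\|\le(c+1)\|z^*|_F\|$, which implies an estimate of the form (1).

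To prove (12), apply (11) to $x+h$ and a nearest point of $x+L$. This gives $h'\in L$ with $x+h'\preceq x+h$ and $\|h'-h\|\le c\,d(h,L)$. Then

$$\varphi(x+h)\ge\varphi(x+h')\ge\varphi(x)+\langle z^*,h'\rangle-\varepsilon\|h'\|,$$

and (12) follows.

The inclusion $\tilde N(z)\subset\Lambda(z)$ follows from $(A_2)$ and transitivity, since weak-star convergence implies norm convergence of the restrictions to $L$. For the converse, let $z^*\in\Lambda(z)$, let $L\supset F$, let $\varepsilon$ be small, and take $x$ as in the definition of $\Lambda(z)$. The indicator function of ${\downarrow}x$ is isotone. By (12) and $(A_3)$, there is $x^*\in N({\downarrow}x,x)$ with $\|(x^*-z^*)|_L\|\le\varepsilon$. These functionals form a net, indexed by $(L,\varepsilon)$, which converges weak-star to $z^*$. So $z^*\in\tilde N(z)$. $\diamondsuit$

The proof of the next theorem adapts the Baire category method by which Borwein, Moors and Wang [3] produce Lipschitz functions with maximal subdifferentials.

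**Theorem 5.1** *Let $Z$ be separable, and let $\preceq$ be a regular closed preorder which is represented by a family of continuous functions. Then it is represented by a sequence of continuous utility functions, each member $u$ of which has the following properties: $\preceq_u$ is regular, $\operatorname{epi}u$ is CEL at each of its points, and*

$$\tilde N_u(z)=\partial u(z)=\partial^\infty u(z)=\tilde N(z)\qquad\forall z\in Z. \tag{13}$$

**Proof.** Let $u$ be any continuous utility function. The preorder $\preceq_u$ inherits $(D_1)$ and (11) from $\preceq$, so it is regular. Applying (11) with $y=x+th$ shows that $\operatorname{epi}u$ is CEL, the compact set being a ball of $F\times\mathbb R$.

Let $\Lambda_u$ be the cone $\Lambda$ associated with $\preceq_u$. From $(A_1)$, Proposition 5.1 and the inclusion ${\downarrow}x\subset\{u\le u(x)\}$ we get

$$\partial u(z)\cup\partial^\infty u(z)\subset\Lambda_u(z)=\tilde N_u(z)\subset\Lambda(z)=\tilde N(z).$$

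As $\Lambda(z)$ is a cone, (13) will follow once $\Lambda(z)\subset\partial u(z)$ for all $z$. Let $\mathcal U$ be the complete metric space of bounded continuous isotone functions, with the uniform distance. We show that the utility functions satisfying this inclusion are residual in $\mathcal U$.

*Separation.* Let $S$ be compact and disjoint from ${\downarrow}x$. For each $w\in S$, some continuous isotone function is larger at $w$ than at $x$. Composing with nondecreasing functions and taking a finite maximum, we obtain

$$v\in\mathcal U,\qquad0\le v\le1,\qquad v=0\text{ near }x,\qquad v=1\text{ near }S. \tag{14}$$

By separability, $\{(w,z):z\not\preceq w\}$ is therefore covered by a sequence of open sets $O_n\times O_n'$, with functions $v_n\in\mathcal U$ equal to $0$ on $O_n$ and to $1$ on $O_n'$.

Let $\mathcal V_n$ consist of those $u\in\mathcal U$ for which $u(z)-u(w)$ has a positive lower bound over the pairs $(w,z)\in O_n\times O_n'$ with $w\preceq z$. This set is open. It is dense, since it contains $u+\delta v_n$ for all $u\in\mathcal U$ and $\delta>0$. Each member of $\bigcap_n\mathcal V_n$ is a utility function.

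*Subgradients.* Cover $Z$ by countably many sets $W$ as in (11). Choose an increasing sequence of finite dimensional subspaces $L_m$ whose union is dense and contains all the corresponding spaces $F$. Choose countable sets $\Delta_m\subset Z^*$ whose restrictions are dense in $L_m^*$, and fix a countable base of $Z$.

Consider the triples $(m,p^*,O)$, with $p^*\in\Delta_m$ and $O$ in the base, for which $p^*$ is an $(L_m,1/m)$-normal to ${\downarrow}x$ at some $x\in O$. For each triple fix such an $x$. Let $\mathcal W(m,p^*,O)$ be the set of those $u\in\mathcal U$ for which there is $\rho>0$ with $x+\rho B\subset O$ and

$$u(x+h)-u(x)>\langle p^*,h\rangle-2\rho/m\qquad\forall h\in L_m,\ \|h\|=\rho. \tag{15}$$

This set is open, because the spheres of $L_m$ are compact.

To see that it is dense, let $u\in\mathcal U$ and $\delta>0$. Composing $u$ with a nondecreasing function gives $u_1\in\mathcal U$ which is within $\delta$ of $u$ and is constant near $x$. For small $\rho$, the function $u_1$ is constant on $x+\rho B\subset O$, we have $\rho\|p^*\|\le\delta$, and the compact set

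$$S=\{x+h:\ h\in L_m,\ \|h\|=\rho,\ \langle p^*,h\rangle\ge2\rho/m\}$$

misses ${\downarrow}x$. With $v$ as in (14), the function $u_1+\delta v$ satisfies (15). Indeed, its increment is $\delta$ on $S$ and is nonnegative on the rest of the sphere.

By Baire's theorem, the intersection $\mathcal G$ of all the sets $\mathcal V_n$ and $\mathcal W(m,p^*,O)$ is dense in $\mathcal U$.

Let $u\in\mathcal G$ and $z^*\in\Lambda(z)$. Take one of the chosen sets $W$ containing $z$, with its $F$ and $c$, and let $m$ be so large that $F\subset L_m$. Choose $O$ in the base with $z\in O\subset W\cap(z+m^{-1}B)$, and $p^*\in\Delta_m$ with $\|(p^*-z^*)|_{L_m}\|\le1/(2m)$. Then $(m,p^*,O)$ is one of our triples. By (15), the function

$$h\mapsto u(x+h)-\langle p^*,h\rangle+2\|h\|/m$$

attains its minimum over $L_m\cap\rho B$ at some $h_0$ with $\|h_0\|<\rho$. Hence $z^*$ is an $(L_m,3/m)$-subgradient of $u$ at $x+h_0\in O$.

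For any fixed $L$, we have $\max_{h\in L\cap B}d(h,L_m)\to0$. So, given $\varepsilon>0$, inequality (12) shows that for large $m$ the functional $z^*$ is an $(L,\varepsilon)$-subgradient of $u$ at a point of $z+\varepsilon B$. By $(A_1)$, $z^*\in\partial u(z)$.

Finally, choose $u_n\in\mathcal G$ at distance less than $1/2$ from $v_n$. This sequence represents $\preceq$. $\diamondsuit$

Formula (13) gives the conclusion of [2, Proposition 3.2] at every point. These functions do not satisfy the hypothesis $\liminf d(0,\partial u)>0$ of that proposition, since $0\in\partial u(z)$.

Under a compactness assumption, one can also preserve a given solution.

**Corollary 5.1** *Let $Z$ be separable, let $K$ have $(BW)$, and let $\preceq$ be regular, closed and $K$-monotone. Suppose that $\bar x$ solves $(P)$ and that $S=f(C\cap g^{-1}(D))$ is compact. Then there is a continuous utility function $u$, with the properties listed in Theorem 5.1, such that $\bar x$ minimizes $u\circ f$ on $C\cap g^{-1}(D)$.*

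**Proof.** Put $\bar z=f(\bar x)$ and $E=\{z:s\preceq z\text{ for some }s\in S\}$. The set $E$ is closed and increasing. Adding $({\downarrow}\bar z)\times E$ to the graph of $\preceq$ gives a closed $K$-monotone preorder $\preceq'$.

If $w\prec z$, then $w\prec'z$, for otherwise $s\preceq w\prec z\preceq\bar z$ with $s\in S$. Hence $\preceq'$ inherits $(D_1)$ and (11), and is regular.

For each $x$, the set $\{w:w\preceq'x\}$ agrees with ${\downarrow}x$ near $x$. This is clear if $x\notin E$ or $x\notin{\downarrow}\bar z$. In the remaining case the optimality of $\bar x$ gives $x\sim\bar z$, and the two sets are equal. So the two preorders have the same cones $\Lambda$, and hence the same cones $\tilde N$.

Theorems 4.1 and 5.1, applied to $\preceq'$, give the required function, since $\bar z\preceq's$ for all $s\in S$. $\diamondsuit$

## 6 The finite dimensional case

The cone $K=\{0\}$ has $(BW)$ exactly when $Z$ is finite dimensional. Theorems 3.1, 4.1 and 5.1 therefore answer the question of the introduction as follows.

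**Corollary 6.1** *For a Banach space $Z$ the following are equivalent.*

*(i) $Z$ is finite dimensional.*

*(ii) Every regular closed preorder on $Z$ is represented by a sequence of continuous utility functions satisfying (13).*

*(iii) Every regular closed partial order on $Z$ has a nonconstant continuous isotone function.*

Applying Corollary 5.1 with $C$ replaced by its intersection with a closed ball around $\bar x$, we also obtain the following.

**Corollary 6.2** *Let $X$ and $Z$ be finite dimensional, let $f$ and $g$ be continuous, and let $\bar x$ solve $(P)$ for a regular closed preorder. Then there is a continuous utility function $u$ such that $\preceq_u$ is regular, $\tilde N_u=\tilde N$, and $\bar x$ is a local minimizer of $u\circ f$ on $C\cap g^{-1}(D)$.*

## References

[1] T. Q. Bao and B. S. Mordukhovich, Set-valued optimization in welfare economics, Adv. Math. Econ. **13** (2010), 113-153.

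[2] S. Bellaassali and A. Jourani, Lagrange multipliers for multiobjective programs with a general preference, Set-Valued Anal. **16** (2008), 229-243.

[3] J. M. Borwein, W. B. Moors and X. Wang, Generalized subdifferentials: a Baire categorical approach, Trans. Amer. Math. Soc. **353** (2001), 3875-3893.

[4] G. Bosi and G. Herden, On continuous multi-utility representations of semi-closed and closed preorders, Math. Social Sci. **79** (2016), 20-29.

[5] N. D. Cuong, A. Y. Kruger and N. H. Thao, Extremality of families of sets and set-valued optimization, arXiv:2407.20473.

[6] G. Debreu, Continuity properties of Paretian utility, Internat. Econom. Rev. **5** (1964), 285-293.

[7] I. Ekeland, On the variational principle, J. Math. Anal. Appl. **47** (1974), 324-353.

[8] M. Estévez Toranzo and C. Hervés Beloso, On the existence of continuous preference orderings without utility representations, J. Math. Econom. **24** (1995), 305-309.

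[9] Ö. Evren and E. A. Ok, On the multi-utility representation of preference relations, J. Math. Econom. **47** (2011), 554-563.

[10] A. D. Ioffe, Approximate subdifferentials and applications II, Mathematika **33** (1986), 111-128.

[11] A. D. Ioffe, Approximate subdifferentials and applications 3: the metric theory, Mathematika **36** (1989), 1-38.

[12] A. D. Ioffe, Codirectional compactness, metric regularity and subdifferential calculus, in Constructive, Experimental, and Nonlinear Analysis (M. Théra, ed.), CMS Conf. Proc. **27**, Amer. Math. Soc., 2000, 123-163.

[13] A. S. Kechris, Classical Descriptive Set Theory, Springer, New York, 1995.

[14] V. L. Levin, A continuous utility theorem for closed preorders on a σ-compact metrizable space, Soviet Math. Dokl. **28** (1983), 715-718.

[15] E. Minguzzi, Normally preordered spaces and utilities, Order **30** (2013), 137-150; arXiv:1106.4457.

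[16] B. S. Mordukhovich, J. S. Treiman and Q. J. Zhu, An extended extremal principle with applications to multiobjective optimization, SIAM J. Optim. **14** (2003), 359-379.

[17] L. Nachbin, Topology and Order, Van Nostrand, Princeton, 1965.

[18] B. Peleg, Utility functions for partially ordered topological spaces, Econometrica **38** (1970), 93-96.

[19] M. K. Richter, Revealed preference theory, Econometrica **34** (1966), 635-645.

[20] Q. J. Zhu, Hamiltonian necessary conditions for a multiobjective optimal control problem with endpoint constraints, SIAM J. Control Optim. **39** (2000), 97-112.
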